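# An Abel–Ruffini theorem for continuous-time neural networks: optimal size for linear parameter-varying systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Linear Time-Invariant (LTI) system is realized exactly by a loop-free network of neurons that solve first-order or second-order differential equations. We determine what replaces this fact for affine Linear Parameter-Varying (LPV) systems. We allow arbitrary well-posed nonlinear neurons with at most $k$ state variables and an arbitrary readout. The network must reproduce the transition matrix on $[0,T]$ with small relative error $\varepsilon$, for all piecewise constant parameter signals in a cube. The answer depends on an integer $\kappa$ attached to the Lie algebra of the system. If $k\ge\kappa$, exact finite networks exist on every finite horizon. If $k<\kappa$, the least number of neurons is $\Theta(\log T+\log\log(1/\varepsilon))$. For $k\le2$ we classify all such systems: the least size is bounded, or $\Theta(\log T)$, or $\Theta(\log T+\log\log(1/\varepsilon))$. For $k=2$, rigid-body kinematics belongs to the second class, and a generic system with at least four states belongs to the third. The lower bounds are topological and place no restriction on weights, smoothness, or precision.

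## 1. Introduction

Many neural models of dynamics are cascades: each unit integrates a small Ordinary Differential Equation (ODE) and passes its state only to later units. Deep diagonal state-space models have this form, and so do the Dynamic Neural Networks (DyNNs) of Meijer [15]. Datar, Datar, Dietrich, and Schilders [1] compute the architecture and weights of a DyNN directly from a given LTI system. Their construction rests on the real Schur form, whose diagonal blocks become neurons of order one or two. They name LPV systems as one of the next classes to treat. There the state matrices have no common Schur form, and three challenges arise.

**Challenge 1: Deciding when an exact architecture exists.** Wei and Norman [20] and Krener [11] use Lie algebras to decompose systems into cascades, in analogy with the Krohn–Rhodes theory of automata [12]. Singer [19] uses differential Galois theory to study when a linear ODE can be solved through linear ODEs of order two. Heo et al. [6] relate the depth of state-space models to solvability of the Lie algebra. These works obtain their structural obstructions for exact representations by smooth or algebraic operations. They leave open whether a network of fixed size can be arbitrarily accurate.

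**Challenge 2: Proving lower bounds for arbitrary activations.** For static functions of a fixed number of variables, a fixed number of units suffices. This is Kolmogorov's superposition theorem [9], and it persists for approximation with one well-chosen activation [14]. Known limitations of deep recurrent cascades assume finite precision and updates that are affine in the state [17, 21], or concern a single layer [6]. Both counting bits and counting degrees fail for general neurons.

**Challenge 3: Handling long horizons.** A cascade built from local coordinates may become singular, as Euler angles do at gimbal lock. One would like to know whether a few more neurons can always repair this.

The key contributions of this work are the following. They concern the relative error in the transition matrix, in the worst case over bounded parameter signals.

1. We prove that an affine LPV system has exact finite networks of order $k$ on finite horizons if and only if $k\ge\kappa$. For $k<\kappa$ we determine the optimal size, $\Theta(\log T+\log\log(1/\varepsilon))$ (Theorem 2.4).
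2. For orders one and two we determine the optimal size of every such system up to constant factors (Theorems 2.4 and 2.5).
3. We transfer the criterion and the lower bound in $\varepsilon$ to input-output maps of minimal systems with absolute error (Corollary 2.6).

The constructions combine known ideas, which we credit where they occur. The lower bounds are the main new part. We build families of inputs that the first $i$ neurons cannot distinguish, and show that concatenating such families restores enough freedom to deceive neuron $i+1$ as well.

One may ask why loops are excluded. With loops, a network can simply copy the state equation. Without them, the neurons can be integrated one after another, each with its own solver, which is how the forward pass of [1] works.

Section 2 contains the results and main arguments, Section 3 gives examples, and Section 4 discusses limitations. Technical proofs are in Appendix A.

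### Notation

- $|\cdot|$ is a Euclidean norm and $\|\cdot\|$ is the operator norm.
- $c,C$ are positive constants that depend only on the system and on $k$. They may change from line to line. $C_\delta$ may also depend on $\delta$.
- $P_V$ is the orthogonal projector onto $V$, and $\operatorname{gap}(V,W)=\|P_V-P_W\|$. For equal dimensions, this is the largest distance from a unit vector of $W$ to $V$. An invertible map changes gaps by at most its condition number.
- A subspace is *nontrivial* if it is neither zero nor the whole space.
- A *continuum* is a nonempty compact connected set. Balls and ellipsoids are closed and centered at zero.

## 2. Constructing Dynamic Neural Networks for LPV Systems

### 2.1. Dynamic Neural Network (DyNN)

An *input* is a right-continuous, piecewise constant function $p$ with values in $[-1,1]^m$.

**Definition 2.1 (DyNN of order $k$).** A DyNN of order $k$ with $N$ neurons is a system
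$$
\dot z_i=f_i(t,z_1,\dots,z_i,p(t)),\qquad z_i\in\mathbb R^k,\quad 1\le i\le N,
$$
with fixed initial state and output $Y(t)=\psi(t,z(t),p(t))$. We require only well-posedness:

- a solution exists on the horizon for every input;
- for each $i$, the first $i$ equations have unique forward solutions from every state they reach;
- $z(t)$ depends continuously on $p$ in the $L^1$ norm.

The readout $\psi$ is an arbitrary function.

A scalar ODE of order at most $k$ is such a neuron. Any arrangement of horizontal and vertical layers in the sense of [1] can be numbered to fit this definition. We count only neurons that have a state, so static operations are free.

### 2.2. LPV systems and their simple factors

The transition matrix of an affine LPV system satisfies
$$
\dot\Phi=A(p(t))\Phi,\qquad \Phi(0)=I,\qquad A(p)=A_0+\sum_{j=1}^m p_jA_j\in\mathbb R^{n\times n}. \tag{2.1}
$$

**Definition 2.2 (Optimal size).** $N_k(T,\varepsilon)$ is the least number of neurons in a DyNN of order $k$ such that $\|Y(t)\Phi(t)^{-1}-I\|\le\varepsilon$ for all inputs and all $t\in[0,T]$.

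Thus every trajectory $\Phi(t)x_0$ is reproduced with relative error at most $\varepsilon$. The network may depend on $T$ and $\varepsilon$.

Let $\mathfrak g$ be the real Lie algebra generated by $A_0,\dots,A_m$. Its *simple factors* are its nonabelian simple quotients. For $X$ in a simple Lie algebra $\mathfrak s$, write $e^X=\exp(\operatorname{ad}X)$, and let $G_{\mathfrak s}\subset GL(\mathfrak s)$ be the group generated by these maps. We have $ge^Xg^{-1}=e^{gX}$ for $g\in G_{\mathfrak s}$.

For a simple factor $\mathfrak s$, conjugation by $\Phi(t)$ induces an element $\pi(\Phi(t))\in G_{\mathfrak s}$. A constant input $p$ gives $e^{ta(p)}$, where $a(p)=a_0+\sum p_ja_j$ is the image of $A(p)$ in $\mathfrak s$.

**Definition 2.3 (Index and controllable factors).** Let $\mu(\mathfrak s)$ be the least codimension of a proper subalgebra of $\mathfrak s$. The *index* $\kappa=\kappa(\mathfrak g)$ is the largest $\mu(\mathfrak s)$ over the simple factors, or $1$ if there are none. A factor is *controllable* if the semigroup of all $\pi(\Phi(t))$, over all inputs and $t\ge0$, equals $G_{\mathfrak s}$.

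In the next two theorems, the system and $k$ are fixed, $T\ge2$, and $0<\varepsilon\le\varepsilon_0$. The number $\varepsilon_0>0$ and the implied constants depend only on the system and $k$.

**Theorem 2.4 (Neurons of any order).**

(a) If $k\ge\kappa$, then $N_k(T,\varepsilon)=O(\log T)$. Moreover, on every finite horizon some finite DyNN of order $k$ is exact.

(b) If $k<\kappa$, then $N_k(T,\varepsilon)=\Theta(\log T+\log\log(1/\varepsilon))$.

**Theorem 2.5 (Orders one and two).** Let $\kappa\le k\le2$.

(a) If every controllable simple factor is $\mathfrak{sl}_2(\mathbb R)$, then one DyNN of order $k$ with at most $\dim\mathfrak g$ neurons is exact for all $t\ge0$.

(b) Otherwise $k=2$ and $N_2(T,\varepsilon)=\Theta(\log T)$.

**Corollary 2.6 (Input-output maps).** Consider $\dot x=A(p)x+\mathsf Bu$, $y=\mathsf Cx$, $x(0)=0$, with input $(p,u)$ in a unit cube. Assume minimality: the states reachable at time $1$ span $\mathbb R^n$, and no $x\ne0$ satisfies $\mathsf C\Phi(1)x=0$ for all $p$. Then a finite DyNN of order $k$ reproduces $y$ exactly on $[0,3]$ if and only if $k\ge\kappa$. If $k<\kappa$, absolute error $\varepsilon$ on $[0,3]$ requires $\Omega(\log\log(1/\varepsilon))$ neurons as $\varepsilon\to0$.

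We use three published facts.

**(F1)** By Lie's classification [5], $\mu(\mathfrak s)=1$ only for $\mathfrak{sl}_2(\mathbb R)$, and $\mu(\mathfrak s)=2$ exactly for $\mathfrak{so}(3)$, $\mathfrak{sl}_2(\mathbb C)$, and $\mathfrak{sl}_3(\mathbb R)$.

**(F2)** If the Lie algebra of a family of analytic vector fields has full rank $r$, then some composition of $r$ of their flows is a local diffeomorphism in the $r$ times, at a point where all times are positive [10]. The pairs $(a(p),1)$ generate $\mathfrak s\oplus\mathbb R$, because $[\mathfrak s,\mathfrak s]=\mathfrak s$. Applying the result on $G_{\mathfrak s}\times\mathbb R$ gives an open subset of $G_{\mathfrak s}$ reached by inputs of one common duration, which depend $L^1$-continuously on the target.

**(F3)** A subsemigroup of $G_{\mathfrak s}$ with nonempty interior is the whole group if $\mathfrak s$ is compact [8]. The same holds if $\mathfrak s$ is noncompact and the semigroup acts transitively on a flag manifold of positive dimension [16].

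### 2.3. Mapping from the Lie algebra of the system to neurons

**Lemma 2.7 (Chains of subalgebras).** Every subalgebra $\mathfrak h\subset\mathfrak g$ has $\kappa(\mathfrak h)\le\kappa$. There is a chain $\mathfrak g=\mathfrak g_0\supsetneq\dots\supsetneq\mathfrak g_N=0$ whose successive codimensions are at most $\kappa$.

*Proof.* By Levi's theorem, a simple factor $\mathfrak s'$ of $\mathfrak h$ embeds in $\mathfrak g$, and hence in a simple factor $\mathfrak s$ of $\mathfrak g$. Take a subalgebra of $\mathfrak s$ of codimension $\mu(\mathfrak s)$. Its conjugates intersect in a proper ideal, which is zero. So some conjugate does not contain $\mathfrak s'$, and $\mu(\mathfrak s')\le\mu(\mathfrak s)$. Every nonzero $\mathfrak h$ has a quotient that is $\mathbb R$ or simple, so it has a proper subalgebra of codimension at most $\kappa$. ∎

The next lemma is the method of [11, 20].

**Lemma 2.8 (Exact networks for short times).** If $k\ge\kappa$, a smooth DyNN of order $k$ with at most $\dim\mathfrak g$ neurons, started at zero, is exact on some interval $[0,\Delta]$.

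*Proof.* Let $W$ be a complement of $\mathfrak g_1$ in $\mathfrak g_0$. For small $z_1\in W$, exactly one $\dot z_1\in W$ makes
$$
A'=\exp(-z_1)\bigl(A\exp(z_1)-d\exp_{z_1}(\dot z_1)\bigr)
$$
lie in $\mathfrak g_1$, since $A'=A-\dot z_1$ at $z_1=0$. This defines the first neuron. Then $\Phi=\exp(z_1)\Phi'$ with $\dot\Phi'=A'\Phi'$. Continuing along the chain gives $\Phi=\exp(z_1)\cdots\exp(z_N)$. Inputs are bounded, so the states stay small for a uniform time. ∎

*Proof of Theorem 2.5(a).* We use a global form of this step. Let $\dot\gamma=a\gamma$, $\gamma(0)=1$, in a connected Lie group that acts transitively on a manifold. Suppose that $z(t)=\gamma(t)z_0$ always stays in an open set diffeomorphic to $\mathbb R^j$. This set is contractible, so there is a smooth map $\sigma$ with $\sigma(z)z_0=z$ and $\sigma(z_0)=1$. Then $z$ is a neuron of order $j$. The remainder $\sigma(z)^{-1}\gamma$ solves an equation of the same form in the identity component of the stabilizer of $z_0$, with a coefficient that is smooth in $z$ and $a$.

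Lift (2.1) to the simply connected group of $\mathfrak g$. By (F1)–(F3), each factor other than $\mathfrak{sl}_2(\mathbb R)$ is an uncontrollable $\mathfrak{sl}_2(\mathbb C)$ or $\mathfrak{sl}_3(\mathbb R)$. Such factors occur only if $k=2$. They act on a sphere, namely the Riemann sphere or the sphere of rays in $\mathbb R^3$. By (F3), applied to $\mathbb{CP}^1$ or $\mathbb{RP}^2$, some forward orbit misses a point of the sphere. It therefore stays in a copy of $\mathbb R^2$.

Apply the step to each such factor. Choose $\sigma$ in the corresponding Levi factor, so that the other simple factors are unaffected. The stabilizer is solvable in the first case and has the single simple factor $\mathfrak{sl}_2(\mathbb R)$ in the second.

The remaining algebra has index one. If it is nonzero, it has a quotient $\mathbb R$ or $\mathfrak{sl}_2(\mathbb R)$. Its simply connected group then acts transitively on a line, either by translations or on the universal cover of $\mathbb{RP}^1$. Apply the step with $j=1$. The stabilizer has index one by Lemma 2.7, so we can repeat. Each neuron lowers the dimension, and at the end $\Phi$ is a function of the neuron states. ∎

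### 2.4. Dynamic neural network algorithm

Choose $\Delta$ with $\Delta\max\|A(p)\|\le1/4$. A *bank* is a DyNN that starts at zero and, over an interval of length $\Delta$, outputs a matrix $P(t)$ of norm at most $2$ within $\beta$ of the transition matrix. If $k\ge\kappa$, Lemma 2.8 gives a bank with $\beta=0$ after decreasing $\Delta$.

For a general system we use a variant of Fer's quadratically convergent expansion [3]; see [6] for a related bound. Set
$$
M_1=A(p),\qquad \dot\Omega_j=M_j,\qquad M_{j+1}=(I+\Omega_j)^{-1}M_j\Omega_j\qquad(1\le j\le J),
$$
and $P=(I+\Omega_1)\cdots(I+\Omega_J)$. Differentiation shows that $\Phi=P\Phi'$, where $\dot\Phi'=M_{J+1}\Phi'$. The numbers $\alpha_j=\Delta\sup\|M_j\|$ satisfy $\alpha_1\le1/4$ and $\alpha_{j+1}\le2\alpha_j^2$. Hence $\|P\|\le2$ and $\|\Phi'-I\|\le2^{-2^J}$. This bank has $n^2J$ first-order neurons and $\beta=2^{1-2^J}$.

We multiply the outputs of successive intervals with a binary counter, a streaming form of the usual logarithmic-depth product [13].

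**Algorithm 2.1 (Forward pass).** Cover $[0,T]$ by $R=\lfloor T/\Delta\rfloor+1$ intervals $I_r=[r\Delta,(r+1)\Delta)$. Use three banks, followed by matrix registers $Q_0,\dots,Q_{\lceil\log_2R\rceil}$.

1. Bank $r\bmod3$ computes $P_r(t)$ during $I_r$. It holds the final value $P_r$ during $I_{r+1}$ and is overwritten by zero during $I_{r+2}$.
2. Let $j$ be the position of the lowest zero bit of $r$. During $I_{r+1}$, overwrite $Q_j$ by $P_rQ_0\cdots Q_{j-1}$.
3. During $I_{r+1}$, output $P_{r+1}(t)P_r\prod_lQ_l$, where $l$ runs increasingly over the nonzero bits of $r$. During $I_0$, output $P_0(t)$.

To overwrite $z$ by $v$, use the equation $\dot z=K(v-z)$ with a large gain $K$.

*Proof of the upper bounds in Theorems 2.4 and 2.5(b).* Each register reads only earlier neurons, so there is no loop. Suppose first that overwriting is exact. By induction, the product $\prod_lQ_l$ in step 3 equals $P_{r-1}\cdots P_0$, and none of its factors is being overwritten. The relative error is at most $R2^{R-1}\beta\cdot2^R\le8^R\beta$. This is zero for exact banks. For the other banks it is at most $\varepsilon/2$ with $J=O(\log T+\log\log(1/\varepsilon))$.

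There are finitely many operations, each Lipschitz near the ideal trajectories, uniformly in the input. So a large finite $K$ adds at most $\varepsilon/2$ to the error. Finally, $R$ separate exact banks need no overwriting and give an exact network. ∎

### 2.5. Error analysis on a fixed horizon

Fix a DyNN of order $k$ with $N$ neurons and error at most $\varepsilon\le1/4$. Suppose that two inputs lead to the same network state at time $t$, with transition matrices $\Phi$ and $\Phi'$. We may give them the same value at $t$, so the outputs agree. Then $\Phi'\Phi^{-1}$ and its inverse are within $4\varepsilon$ of $I$. For every simple factor it follows that
$$
\|\pi(\Phi')\pi(\Phi)^{-1}-I\|\le C\varepsilon. \tag{2.2}
$$
We construct inputs that violate (2.2) when $N$ is too small.

An *alphabet* is a cube $Q$ whose points, called letters, parametrize input segments of equal duration $L^1$-continuously. It comes with a simple Lie algebra $\mathfrak k$ of dimension $d$, an inner product on $\mathfrak k$, and a continuous map $g:Q\to G_{\mathfrak k}$. For words we set $g(vw)=g(w)g(v)$, where $v$ is applied first. We use two alphabets.

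- **Short alphabet.** Here $\mathfrak k=\mathfrak s$ is a simple factor. Letters are constant inputs of duration $\tau$, and $g(p)=e^{\tau a(p)}$. Words have length at most $\ell_{\max}=1/\tau$.
- **Long alphabet.** Here $\mathfrak k$ is a compact simple subalgebra of a controllable factor $\mathfrak s$, with an invariant inner product. By (F2), inputs of a common duration reach a neighborhood of some $g_0\in G_{\mathfrak s}$. Append an input that produces $g_0^{-1}$. For $q$ in a small cube $Q\subset\mathfrak k$ centered at zero, we obtain inputs of duration $D$ with $\pi(\Phi(D))=e^q$. Let $g(q)$ be the restriction to $\mathfrak k$, and $\ell_{\max}=T/D$.

In both cases $\|g(w)^{\pm1}\|\le\Lambda$ for all admissible words, with $\Lambda$ independent of $\tau$ and $T$.

**Definition 2.9 (Silent sets).** A compact set $S$ of words of equal length is *$i$-silent after $v$* if all words $vw$, $w\in S$, lead the first $i$ neurons to the same state. We write $S^\nu$ for its $\nu$-neighborhood among words of that length.

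For $0<\eta\le1/2$, property $\mathcal H_i(\ell,\eta)$ states that after every word $v$ of length at most $\ell_{\max}-\ell$ there are:

(a) an $i$-silent continuum of words of length at most $\ell$, whose image under $g$ has diameter at least $\eta$;

(b) for every nontrivial subspace $V\subset\mathfrak k$, an $i$-silent pair $w,w'$ of length at most $\ell$ with $\operatorname{gap}(g(w)V,g(w')V)\ge\eta$.

The absence of loops enters through one rule. If $S$ is $i$-silent after $v$, and $S'$ is $i$-silent after $vw$ for one $w\in S$, then $SS'$ is $i$-silent after $v$.

**Lemma 2.10 (Start of the induction).** For all small $\tau$, the short alphabet satisfies $\mathcal H_0(d,\tau^{2d+2})$.

*Proof.* See Appendix A.2. ∎

The next lemma is the central step. A silent continuum may be very irregular, but a logarithmic number of them can be combined into an approximate coordinate chart.

**Lemma 2.11 (Silent charts).** Assume $\mathcal H_i(\ell,\eta)$ and let $0<\delta<1$. Put $\ell'=C_\delta\ell\log(1/\eta)$. After every word of length at most $\ell_{\max}-\ell'$ there are an $i$-silent set $S$ of words of length at most $\ell'$, an element $h\in G_{\mathfrak k}$ with $\|h^{\pm1}\|\le2\Lambda$, and an ellipsoid $E\subset\mathfrak k$ with the following properties.

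(i) The least and greatest semi-axes satisfy $r_-\ge\eta^{C_\delta}$, $r_+\le\eta^{-C}r_-$, and $r_+^2\le\delta r_-$. Here $C$ does not depend on $\delta$.

(ii) For every $\nu>0$ there is a continuous map $w:E\to S^\nu$ with
$$
g(w(X))=he^{Z(X)},\qquad Z(X)-X\in\delta E.
$$

*Proof.* See Appendix A.3. ∎

**Lemma 2.12 (Limits of one neuron).** Let $k<\mu(\mathfrak k)$. There is $\delta_0>0$ with the following property. Let $E$ be an ellipsoid with $r_+^2\le\delta_0r_-$, and let $Z:E\to\mathfrak k$ satisfy $Z(X)-X\in\delta_0E$. For every nontrivial subspace $V$, every continuous $F:E\to\mathbb R^k$ is constant on a continuum containing points $X,X'$ with
$$
\operatorname{gap}(e^{Z(X)}V,e^{Z(X')}V)\ge cr_-.
$$

*Proof.* Put $L_VX=(I-P_V)(\operatorname{ad}X)P_V$. The kernel of $L_V$ is a subalgebra, and it is proper because $V$ is not an ideal. So $L_V$ has rank at least $k+1$. By compactness of the Grassmannians, its first $k+1$ singular values are at least $c$.

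Write $E$ as the image of the unit ball under a linear map $M$. Let $b_0,\dots,b_k$ be the leading right singular vectors of $L_VM$. Their singular values are at least $cr_-$. Apply Lemma A.1 to the cube
$$
\Bigl\{M\sum_js_jb_j:\ |s_j|\le(k+1)^{-1/2}\Bigr\}\subset E.
$$
It gives a continuum in a fiber of $F$ with points $X,X'$ on opposite faces, say in direction $j$. The $b_j$-component of $M^{-1}(Z(X')-Z(X))$ has size at least $2(k+1)^{-1/2}-2\delta_0$. For small $\delta_0$ we get $\|L_V(Z(X')-Z(X))\|\ge cr_-$. Moreover,
$$
e^{-Z(X)}e^{Z(X')}=I+\operatorname{ad}(Z(X')-Z(X))+O(r_+^2).
$$
Since $\operatorname{gap}(V,gV)\ge\|(I-P_V)gP_V\|/\|g\|$, the required gap is at least $cr_--C\delta_0r_-$. Decrease $\delta_0$ to conclude. ∎

**Proposition 2.13 (Accuracy limit).** Let $\mathfrak s$ be a simple factor with $k<\mu(\mathfrak s)$. There is a continuum of inputs of a common duration at most $1$ that lead to the same network state, and on which $\pi(\Phi)$ has diameter at least $\exp(-C^{N+1})$.

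*Proof.* Use the short alphabet. We claim that
$$
\mathcal H_i(\ell,\eta)\ \Longrightarrow\ \mathcal H_{i+1}\bigl(C\ell\log(1/\eta),\eta^C\bigr). \tag{2.3}
$$
Fix $v$ and $V$, and apply Lemma 2.11 with $\delta=\delta_0$. Let $F(X)$ be the state of neuron $i+1$ after $vw(X)$. Lemma 2.12 gives a continuum in $S^\nu$ on which this state is constant. It contains two words whose images of $V$ have gap at least $cr_-$.

Let $\nu\to0$ and pass to a subsequential Hausdorff limit. The limit is a continuum in $S$ with the same two properties, so it is $(i+1)$-silent. This proves (b). It also proves (a), because $\operatorname{gap}(gV,g'V)\le C\|g-g'\|$.

Starting from Lemma 2.10, $N$ applications of (2.3) give $\mathcal H_N(\ell_N,\eta_N)$ with
$$
\log(1/\eta_N)\le C^{N+1}\log(1/\tau),\qquad \ell_N\le d\bigl(C^{N+1}\log(1/\tau)\bigr)^N.
$$
Take $\log(1/\tau)=K(N+1)^2$. Then $\log\ell_N\le(C+\log K)(N+1)^2$, so $\ell_N\le1/\tau$ for a large constant $K$. Property (a) after the empty word gives the result. ∎

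### 2.6. Error analysis on long horizons

With more time available, the loss in $\eta$ in (2.3) can be avoided.

**Proposition 2.14 (Horizon limit).** Let $\mathfrak k$ be a compact simple subalgebra of a controllable factor. Suppose that $k<\mu(\mathfrak k)$, or that $k=2$ and $\mathfrak k=\mathfrak{so}(3)$. If the error on $[0,T]$ is at most $\varepsilon_0$, then $T\le C^{N+1}$.

*Proof.* There are a ball $B\subset\mathfrak k$ and a constant $\eta>0$ such that every continuous $F:B\to\mathbb R^k$ has two properties:

(a′) It is constant on a continuum on which $e^X$ has diameter at least $3\eta$.

(b′) For every nontrivial $V$, it takes equal values at two points with $\operatorname{gap}(e^XV,e^{X'}V)\ge3\eta$.

If $k<\mu(\mathfrak k)$, this is Lemma 2.12 for a small ball and $Z(X)=X$. In the other case, (b′) is Lemma A.2, and (a′) follows from Lemma A.1 on a small cube where $X\mapsto e^X$ is injective.

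Use the long alphabet, for which all $g(w)$ are orthogonal. No nontrivial subspace is preserved by all $e^q$, $q\in Q$. By compactness, we can decrease $\eta$ so that $\mathcal H_0(1,\eta)$ holds.

Assume $\mathcal H_i(\ell,\eta)$, and let $b$ be the radius of $B$. After a given word, apply Lemma 2.11 repeatedly. This gives successive silent sets $S_j$, elements $h_j$, and least semi-axes $r_j\in[\eta^{C_\delta},1]$. Stop as soon as $\sum r_j\ge b$. For $X\in B$, use in the $j$th chart the point
$$
X_j=\frac{r_j}{\sum_lr_l}\,h_{j-1}\cdots h_1X.
$$
The ordered product of the $h_je^{X_j}$ is $he^X$, where $h$ is the ordered product of the $h_j$. By Lemma 2.11, the concatenated word $w(X)$ satisfies
$$
\|g(w(X))-he^X\|\le C\delta\eta^{-C}\sum_jr_j\le C\delta\eta^{-C}(b+1).
$$
Fix $\delta$ so that the right side is at most $\eta$. The total length is then at most $C\ell$, with $C$ independent of $i$.

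Apply (a′) and (b′) to the final state of neuron $i+1$, and let $\nu\to0$ as before. Diameters and gaps lose at most $2\eta$, so $\mathcal H_{i+1}(C\ell,\eta)$ holds. Hence $\mathcal H_N(C^N,\eta)$ holds. If $C^N\le T/D$, this contradicts (2.2) for small $\varepsilon_0$. ∎

*Proof of the lower bound in Theorem 2.4(b).* Choose a factor with $k<\mu(\mathfrak s)$. Proposition 2.13 and (2.2) give $\log(1/\varepsilon)\le C^{N+1}$. We show that also $T\le C^{N+1}$. If $\mathfrak s$ is compact, it is controllable by (F2) and (F3), and Proposition 2.14 applies.

Let $\mathfrak s$ be noncompact. The vectors with bounded orbit under the semigroup $\{\pi(\Phi(t))\}$ form an invariant subspace, hence an ideal. If this ideal were $\mathfrak s$, the semigroup would be bounded. Its elements have determinant one, so its closure would be a compact group, and $\mathfrak s$ would be compact. Thus every nonzero orbit is unbounded. By compactness of the unit sphere, the norm of any vector can be doubled within a fixed time.

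From the continuum of Proposition 2.13, choose two inputs with $\pi(\Phi')\pi(\Phi)^{-1}=e^X$ and $|X|=c\exp(-C^{N+1})$. A common continuation keeps the network states equal and replaces $X$ by its image under the semigroup. Within time $C^{N+1}$ we can bring $|X|$ to a fixed small value, for which $\|e^X-I\|\ge c$. By (2.2), this must happen after time $T$.

Therefore $N+1\ge c(\log T+\log\log(1/\varepsilon))$. Also $N\ge1$ for small $\varepsilon_0$, since $\Phi$ depends on the input. ∎

*Proof of the lower bound in Theorem 2.5(b).* By (F1), $k=2$ and some controllable factor is $\mathfrak{so}(3)$, $\mathfrak{sl}_2(\mathbb C)$, or $\mathfrak{sl}_3(\mathbb R)$. Each contains $\mathfrak{so}(3)$. Apply Proposition 2.14, and note again that $N\ge1$. ∎

*Proof of Corollary 2.6.* If $k\ge\kappa$, add $n$ integrators for $\int\Phi^{-1}\mathsf Bu\,dt$ to an exact network for $\Phi$.

Conversely, take a network with $N$ neurons and absolute error $\varepsilon$. Choose $n$ inputs that steer the system to a basis $x_1,\dots,x_n$ at time $1$. Start $n$ copies of the network from the corresponding states, and drive them with a common $p$ and $u=0$ for a time $t\le1$. The state of copy $j$ determines its output after any further input of duration one. By minimality, finitely many such outputs determine $\Phi(t)x_j$ within $C\varepsilon$. This defines a readout for $\Phi$ on $[0,1]$ with relative error $C\varepsilon$. If $k<\kappa$, Proposition 2.13 and (2.2) give $\varepsilon\ge\exp(-C^{nN+1})$. ∎

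## 3. Examples

### 3.1. A parametric oscillator

For $\ddot x+(2+p)x=0$ we have $\mathfrak g=\mathfrak{sl}_2(\mathbb R)$. Three first-order neurons are exact for all times. The first is the angle of one solution in the phase plane.

### 3.2. Two systems with three states

For rigid-body kinematics, $A(p)x=p\times x$, we have $\mathfrak g=\mathfrak{so}(3)$. Hence
$$
N_1=\Theta(\log T+\log\log(1/\varepsilon)),\qquad N_2=\Theta(\log T),\qquad N_3\le3,
$$
where the last network integrates the columns of $\Phi$. No fixed cascade of planar neurons tracks the attitude for all times with small error.

Now suppose that $\mathfrak g=\mathfrak{gl}_3(\mathbb R)$ and that all $A(p)$ have nonnegative off-diagonal entries. Then $\Phi$ is entrywise nonnegative, so the factor $\mathfrak{sl}_3(\mathbb R)$ is uncontrollable. Although the algebra is larger, $N_2\le9$.

### 3.3. A stable system with no finite architecture

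Let $A_0=-\operatorname{diag}(4,5,7,11)$, and let $A_1$ have zeros on the diagonal and ones elsewhere. Each $A(p)$ is symmetric with eigenvalues at most $-1$. For every frozen $p$, the method of [1] gives four uncoupled neurons.

The differences between distinct diagonal entries of $A_0$ are pairwise different. Thus polynomials in $\operatorname{ad}A_0$ extract every off-diagonal matrix unit from $A_1$, and $\mathfrak{sl}_4(\mathbb R)$ is a simple factor. By (F1), $\kappa\ge3$. Corollary 2.6 with $\mathsf B=\mathsf C=I$ rules out every exact finite DyNN of order two.

A generic pair of matrices generates $\mathfrak{gl}_n(\mathbb R)$, so $\kappa\ge3$ generically for $n\ge4$ and $m\ge1$. For $n\le3$, Lemma 2.7 gives $\kappa\le2$. For neurons of order two, four states play the role of the quintic.

## 4. Conclusions and Discussion

The construction of DyNNs from LTI systems extends exactly to an affine LPV system on finite horizons precisely when the neuron order reaches the index $\kappa$. Below that order, no choice of activations improves on Algorithm 2.1 by more than a constant factor. For order two there is a further, global obstruction, which comes from the rotation group.

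The constants are not optimized. The bound in $\varepsilon$ uses rapidly switching inputs. The bound in $T$ concerns relative error, and we do not claim it for the absolute error of a decaying system. The constructions use unrestricted static maps and, in Algorithm 2.1, time-dependent gates with large gains. Their neurons of order two are general planar systems. The lower bounds cover all of these, as well as scalar second-order equations.

### 4.1. Potential extensions

For $k\ge\max(3,\kappa)$ we prove only the upper bound $O(\log T)$, and it remains to decide when the size is bounded. It would also be useful to know whether the same rates hold for random inputs.

## References

[1] C. Datar, A. Datar, F. Dietrich, and W. Schilders, *Systematic construction of continuous-time neural networks for linear dynamical systems*, arXiv:2403.16215, 2024.

[2] J. Dunagan and S. Vempala, *Optimal outlier removal in high-dimensional spaces*, J. Comput. System Sci., 68 (2004).

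[3] F. Fer, *Résolution de l'équation matricielle $\dot U=pU$ par produit infini d'exponentielles matricielles*, Acad. Roy. Belg. Bull. Cl. Sci., 44 (1958).

[4] R. M. Starr, *Quasi-equilibria in markets with non-convex preferences*, Econometrica, 37 (1969).

[5] A. González-López, N. Kamran, and P. J. Olver, *Lie algebras of vector fields in the real plane*, Proc. London Math. Soc., 64 (1992).

[6] G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman, and B. L. Sabatini, *Why depth matters in parallelizable sequence models: a Lie algebraic view*, arXiv:2603.05573, 2026.

[7] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[8] V. Jurdjevic and H. J. Sussmann, *Control systems on Lie groups*, J. Differential Equations, 12 (1972).

[9] A. N. Kolmogorov, *On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition*, Dokl. Akad. Nauk SSSR, 114 (1957).

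[10] A. J. Krener, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control, 12 (1974).

[11] A. J. Krener, *A decomposition theory for differentiable systems*, SIAM J. Control Optim., 15 (1977).

[12] K. Krohn and J. Rhodes, *Algebraic theory of machines. I*, Trans. Amer. Math. Soc., 116 (1965).

[13] B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang, *Transformers learn shortcuts to automata*, ICLR, 2023.

[14] V. Maiorov and A. Pinkus, *Lower bounds for approximation by MLP neural networks*, Neurocomputing, 25 (1999).

[15] P. B. L. Meijer, *Neural Network Applications in Device and Subcircuit Modelling for Circuit Simulation*, PhD thesis, Eindhoven University of Technology, 1996.

[16] L. A. B. San Martin and P. A. Tonelli, *Semigroup actions on homogeneous spaces*, Semigroup Forum, 50 (1995).

[17] M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar, *The expressive limits of diagonal SSMs for state-tracking*, arXiv:2603.01959, 2026.

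[18] G. C. Shephard, *Combinatorial properties of associated zonotopes*, Canad. J. Math., 26 (1974).

[19] M. F. Singer, *Solving homogeneous linear differential equations in terms of second order linear differential equations*, Amer. J. Math., 107 (1985).

[20] J. Wei and E. Norman, *On global representations of the solutions of linear differential equations as a product of exponentials*, Proc. Amer. Math. Soc., 15 (1964).

[21] N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza, *On the expressive power and limitations of multi-layer SSMs*, arXiv:2604.14501, 2026.

## Appendix A. Technical results for the error analysis

### A.1. Two topological lemmas

The first lemma is a form of Lebesgue's covering theorem [7]. The proof uses Kolmogorov's shifted grids [9].

**Lemma A.1 (Crossing fibers).** A continuous map $F$ from a $(k+1)$-dimensional cube to $\mathbb R^k$ is constant on a continuum that meets two opposite faces.

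*Proof.* Take a grid of disjoint closed cubes of side less than $\nu$, separated by thin gaps. Choose diagonal shifts $B_0,\dots,B_k$ such that each coordinate of a point lies in a gap of at most one shift. These sets cover $\mathbb R^k$.

Suppose that, for every $j$, no component of $F^{-1}(B_j)$ meets both faces in direction $j$. Then this compact set splits into two disjoint closed sets, one missing each face. So there is a continuous function $\varphi_j$ equal to $-1$ on one face, $+1$ on the other, and $\pm1$ on $F^{-1}(B_j)$. The Poincaré–Miranda theorem gives a common zero of the $\varphi_j$. It lies in none of the covering sets, which is impossible.

Hence some continuum joins opposite faces and is mapped into one grid cube. Take a Hausdorff limit as $\nu\to0$. ∎

**Lemma A.2 (Planar neurons and rotations).** There is a ball $B\subset\mathfrak{so}(3)$ such that, for every continuous $F:B\to\mathbb R^2$ and every nontrivial subspace $V$, some $X,X'\in B$ satisfy $F(X)=F(X')$ and $\operatorname{gap}(e^XV,e^{X'}V)\ge\sin(\pi/16)$.

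*Proof.* By taking orthogonal complements and conjugating, we may assume that $V$ is spanned by a fixed unit vector $x_0$. The Hopf map $H:SU(2)\to S^2$, $H(q)=\operatorname{Ad}(q)x_0$, is a circle bundle. Choose caps $D_0,D_1,D_2$ of radius $\pi/8$ around orthonormal vectors $x_0,x_1,x_2$, and a section $s_0$ over $D_0$ with $s_0(x_0)=I$.

The set $s_0(D_0)\cup H^{-1}(S^2\setminus\operatorname{int}D_0)$ is compact and avoids $-I$. The exponential map is a homeomorphism from an open ball onto $SU(2)\setminus\{-I\}$. So this set lies in the image of a smaller closed ball $B$, and we regard $F$ as a function on that image.

Let $q_*$ maximize the first coordinate $F_1$ on $H^{-1}(D_1\cup D_2)$. By symmetry, assume that $H(q_*)\in D_2$. The bundle is trivial over $S^2\setminus\{x_1\}$. Extending a real phase by Tietze's theorem gives a section $s$ there that agrees with $s_0$ on $D_0$ and passes through $q_*$.

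Put $\varphi=F\circ s$, and let $x$ maximize $\varphi_1$ on $S^2\setminus\operatorname{int}D_1$. Since $\varphi_1(x)\ge F_1(q_*)$, this is a maximum on all of $S^2\setminus\{x_1\}$.

The cap $D$ of radius $\pi/16$ around $x$ avoids $x_1$. For $y\in\partial D$, let $\bar y$ be the opposite boundary point. Suppose that $\varphi(y)\ne\varphi(y')$ whenever $y'$ lies on the radius from $x$ to $\bar y$. Then the loop $\varphi(y)-\varphi(x)$ is homotopic in $\mathbb R^2\setminus\{0\}$ to the odd loop $\varphi(y)-\varphi(\bar y)$. By Borsuk's theorem its winding number is odd. Hence $\varphi(x)$ is interior to $\varphi(D)$, contradicting maximality.

So $F(s(y))=F(s(y'))$ for some $y,y'$ at an angle between $\pi/16$ and $\pi/8$. These two rotations map $V$ to the lines through $y$ and $y'$. ∎

### A.2. Proof of Lemma 2.10

Consider the elements $b_{lj}=(\operatorname{ad}a_0)^la_j$ with $0\le l<d$ and $j\ge1$. By the Cayley–Hamilton theorem, the subalgebra they generate is normalized by $a_0$, so it is an ideal. It is nonzero because $a_0$ alone cannot generate $\mathfrak s$. Thus the $b_{lj}$ do not all lie in the proper subalgebra $\ker L_V$ from Lemma 2.12. By compactness, $\|L_Vb_{lj}\|\ge c$ for some $l,j$, uniformly in $V$.

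Let $\beta(t)=\int_0^te^{-t'a_0}a_j\,dt'$. Its forward difference of order $l+1$ with step $\tau$ is $\pm\tau^{l+1}b_{lj}+O(\tau^{l+2})$. This difference is a fixed linear combination of the increments $\beta_r=\beta((r+1)\tau)-\beta(r\tau)$, $0\le r\le l$. Hence $\|L_V\beta_r\|\ge c\tau^d$ for some $r<d$.

Let $w_s$ be the word of length $d$ whose letters are zero, except that $p_j=s$ on $[r\tau,(r+1)\tau)$. Variation of constants gives
$$
g(w_0)^{-1}g(w_s)=I+s\operatorname{ad}\beta_r+O(s^2).
$$
For $s=\tau^{d+1}$ and small $\tau$, the gap between $g(w_0)V$ and $g(w_s)V$ is at least $c\tau^{2d+1}$. The pair $w_0,w_s$ proves (b), and the segment between them proves (a). ∎

### A.3. Proof of Lemma 2.11

Here "silent" means $i$-silent after all previously chosen words. Since $\eta\le1/2$, constant factors can be absorbed into powers of $\eta$.

**Step 1: Motion in a prescribed direction.** Let $y\in\mathfrak k$ be a unit vector, let $h\in G_{\mathfrak k}$ satisfy $\|h^{\pm1}\|\le\Lambda$, and let $0<\rho\le c\eta$. We construct a silent continuum of words of length at most $d\ell$, with a base word $w_0$, on which
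$$
g(w)h=g(w_0)h\,e^{x(w)},\qquad x(w_0)=0,\qquad |x|\le\Lambda^2\rho,\qquad \max|\langle x,y\rangle|\ge\eta^C\rho. \tag{A.1}
$$

Write $g^*$ for the inverse transpose of $g$. Since $g^*V=(gV^\perp)^\perp$, property (b) also holds for $g^*$. For $j=1,\dots,d$ we build a finite silent set of words $v$, of length at most $(j-1)\ell$, such that $j$ of the vectors $g(v)^*h^*y$ span a parallelepiped of volume at least $\eta^C$. For $j=1$, use the empty word.

Given such vectors $y_1,\dots,y_j$ with span $V$, append a pair $w,w'$ from (b). Some unit vector of $g(w')^*V$ has distance at least $\eta$ from $g(w)^*V$. By Cramer's rule, its coefficients in the basis $g(w')^*y_l$ are at most $\eta^{-C}$. So one of these basis vectors has distance at least $\eta^C$ from $g(w)^*V$. Together with $g(w)^*y_1,\dots,g(w)^*y_j$, it completes the induction.

The final set $\mathcal V$ therefore satisfies
$$
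\max_{v\in\mathcal V}|\langle h^{-1}g(v)^{-1}X,y\rangle|\ge\eta^C|X|\qquad\text{for all }X. \tag{A.2}
$$
After $\mathcal V$, take a continuum from (a) and a word $w_1$ in it. Consider the subset where $g(w)=g(w_1)e^{X(w)}$ with $|X(w)|\le\rho$. It is a proper closed neighborhood of $w_1$, so its component through $w_1$ reaches $|X|=\rho$. Choose $v$ from (A.2) for such a value of $X$, and place $v$ before this component. Then (A.1) holds with $x=h^{-1}g(v)^{-1}X$.

**Step 2: Batches.** Apply Step 1 successively $Md$ times, taking for $h$ the value of $g$ on the concatenation of the earlier base words of this step. The product $S$ of the resulting continua is silent and has word length at most $Md^2\ell$. On $S$, and on a small neighborhood of it,
$$
g=h_0e^{x_{Md}}\cdots e^{x_1}, \tag{A.3}
$$
where $x_l$ depends continuously on the $l$th subword alone and $\|h_0^{\pm1}\|\le\Lambda$.

A *chord* of the $l$th continuum is a difference of two values of $x_l$ on it. Group the continua into $M$ batches of size $d$. Within a batch, choose each direction $y$ orthogonal to the chords already obtained from (A.1). Each batch then has $d$ chords whose matrix has least singular value at least $\eta^C\rho$.

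**Step 3: Making the continua short.** For each continuum choose chords $b_{l1},\dots,b_{ld}$ that form a basis of maximal volume for the span of its chords, padded with zeros. Every chord is a combination of these with coefficients in $[-1,1]$. For a batch $a$, let $P_a=\sum_{l\in a}\sum_jb_{lj}b_{lj}^T$. Then
$$
\eta^C\rho^2I\preceq P_a\preceq C\rho^2I. \tag{A.4}
$$

We remove outliers, following the idea of [2]. Put $\zeta=\delta/(12d^2)$, and let $\Sigma$ be the sum of $P_a$ over the remaining batches. If some batch violates $P_a\preceq\zeta^2\Sigma$, discard it. This multiplies $\det\Sigma$ by at most $1-\zeta^2$. By (A.4), $M-1$ removals would imply
$$
\eta^{Cd}\le(1-\zeta^2)^{M-1}(CM)^d.
$$
This fails for $M=\lceil C_\delta\log(1/\eta)\rceil$. So the process stops with a nonempty collection. Fix the discarded subwords at their base words.

Work now in the coordinates $\Sigma^{-1/2}x$. Every remaining $b_{lj}$ has norm at most $\zeta$, and every remaining chord has norm at most $\sqrt d\,\zeta$. Choose $c_l$ uniformly from $b_{l1},\dots,b_{ld}$, independently for each remaining $l$. The matrix $\sum c_lc_l^T$ has mean $I/d$, and
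$$
\mathbb E\Bigl\|\sum_lc_lc_l^T-I/d\Bigr\|_F^2\le\sum_l\mathbb E|c_l|^4\le\zeta^2.
$$
For some choice, $\sum c_lc_l^T\succeq I/(2d)$. The zonotope $\sum_l[-c_l/2,c_l/2]$ then contains the ball $E$ of radius $(8d)^{-1/2}$. Every remaining chord lies in $\sqrt8\,d\zeta E$.

In the original coordinates, $E$ is an ellipsoid. By (A.4),
$$
r_-\ge\eta^C\rho,\qquad r_+\le\eta^{-C}r_-,\qquad r_+\le CM\rho. \tag{A.5}
$$

**Step 4: A continuous choice of words.** We use the tiling of a zonotope by parallelepipeds [18], a continuous form of the Shapley–Folkman argument [4]. It gives continuous functions $s_l:E\to[0,1]$ with
$$
X=\sum_l\bigl(s_l(X)-\tfrac12\bigr)c_l,
$$
such that at most $d$ of the values $s_l(X)$ differ from $0$ and $1$. To see this, minimize a generic linear functional over the solutions $s$ in the cube. The minimizer is unique and is a vertex of the solution polytope, so it has at most $d$ fractional coordinates. The minimizers form a union of closed faces of the cube. This compact set projects bijectively, hence homeomorphically, onto the zonotope.

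Join the two words that define $c_l$ by a path in the $\nu$-neighborhood of their continuum. Such a path exists because this neighborhood is connected and relatively open in a cube. For small $\nu$, the change of $x_l$ along the path stays in $3d\zeta E$. Let $w(X)$ use the point with parameter $s_l(X)$ on the $l$th path.

At an endpoint, the path agrees with its chord. Each of the at most $d$ other paths contributes an error in $6d\zeta E$. Therefore
$$
\sum_lx_l\in X_0+X+6d^2\zeta E=X_0+X+\tfrac\delta2E,
$$
where $X_0$ is independent of $X$ and $\nu$, and $|X_0|\le CM\rho$.

Put $h=h_0e^{X_0}$. By (A.3) and the Baker–Campbell–Hausdorff formula, $g(w(X))=he^{Z(X)}$ with
$$
Z(X)=\sum_lx_l-X_0+O(M^2\rho^2).
$$
The number $M$ does not depend on $\rho$, so we may take $\rho=\delta\eta^{C'}/M^2$ with a sufficiently large constant $C'$. By (A.5), the remainder then lies in $\frac\delta2E$. We also obtain $r_+^2\le\delta r_-$, $r_-\ge\eta^{C_\delta}$, and $\|h^{\pm1}\|\le2\Lambda$. This proves (i) and (ii). ∎
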